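# The Critical Horizon for Decision Making Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the receding horizon policy of Srivastava, Carli, Bullo and Langbort for an operator with sigmoidal performance who serves a Poisson queue of identical tasks. For a small penalty rate $c$, and for every arrival rate except one boundary value, we determine the loss of this policy at every horizon. There is an explicit critical horizon of order $1/c$, and it is harmful to fall short of it or to exceed it. At high arrival rates, a horizon slightly below the critical one is within $O(c)$ of the best possible policy, but $O(\log(1/c))$ further stages of lookahead forfeit a constant fraction of the benefit. At low arrival rates, every horizon loses at least order $c^{1/2}$. The critical horizon attains this order, and long horizons lose order $c^{1/3}$.

## I. Introduction

An operator who inspects a stream of images must decide how long to look at each one. A longer look improves the decision and delays every task behind it. Srivastava et al. [1] model this situation as a *decision making queue*. Accuracy is a sigmoidal function of the allocated duration, and each pending task loses value at rate $c$. For Poisson arrivals, they propose to plan $N$ tasks ahead along the expected evolution of the queue, apply the first allocation, and plan again. They compare $N=1$ with $N=10$ numerically. This paper determines how far their policy can be improved by changing the horizon.

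The policy has since been extended to heterogeneous tasks, with bounds on its performance [2], and used in mixed human-robot teams [3]. Hopp et al. [4] characterize optimal policies for a related queue with discretionary service times. To our knowledge, the dependence of the benefit on the horizon has not been determined for the random queue.

In deterministic economic predictive control, Grüne [5] gives conditions under which the loss vanishes as the horizon grows. Di Palma and Magni [6] show that the improvement need not be monotone. Liu et al. [7] select a horizon under model mismatch from an upper bound on the loss, and note that a lower bound would help. Our estimates are two-sided and uniform in the horizon.

Three ideas from queueing theory underlie our analysis. Myopic decisions produce excessive congestion [8]. Policies based on deterministic models need a safety stock against idleness [9]. Finally, the best trade-off between reward and backlog follows a square-root law or a logarithmic law, depending on the curvature of the reward [10], [11], [12]. Lemmas 5 and 9 below adapt these laws to the present model. They serve only as benchmarks, and we do not claim their orders as new.

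We call the arrival rate *high* if more than one task is expected during the duration that maximizes the gain in accuracy per unit time, and *low* if fewer than one is expected. Benefits are measured above that of dropping every task. For a fixed performance function and arrival rate, and as $c\to0$, our contributions are the following.

i) We identify a critical horizon $N^*=\kappa/c$ and give the limiting benefit of shorter horizons in closed form.

ii) At high arrival rates, we show that a positive fraction of the optimal benefit requires $N=\Omega(1/c)$. The horizons within $O(c)$ of optimal form a window of bounded width, located $\Theta(\log(1/c))$ stages below $N^*$. Every horizon beyond $N^*+O(1)$ loses an explicit constant fraction.

iii) At low arrival rates, we determine the loss of every horizon up to constant factors. In particular, no horizon loses less than order $\sqrt c$.

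The table shows the loss relative to the optimal policy, for fixed $\eta\in(0,1)$.

| Horizon | High arrival rate | Low arrival rate |
|---|---|---|
| $N\le(1-\eta)N^*$ | $\Theta(1)$ | $\Theta(1)$ |
| best $N$ | $O(c)$ | $\Theta(c^{1/2})$ |
| $N\ge(1+\eta)N^*$ | $\Theta(1)$ | $\Theta(c^{1/3})$ |

Section II collects preliminaries, and Section III states the problem. Section IV analyzes the finite horizon plans. Sections V and VI treat high and low arrival rates. Section VII evaluates the formulas in examples, and Section VIII concludes.

## II. Preliminaries

### A. Normalization

We measure time in mean interarrival times and subtract the reward of a dropped task. An instance with performance function $f$, penalty rate $c$ and arrival rate $\lambda$ thus becomes one with performance function $f(t/\lambda)-f(0)$, penalty rate $c/\lambda$ and arrival rate $1$. We use this normalization everywhere except in Section VII.

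### B. Sigmoidal functions

We assume that $f:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is bounded, increasing and twice continuously differentiable, with $f(0)=0$. For some $t_{\inf}>0$, it satisfies $f''>0$ on $(0,t_{\inf})$ and $f''<0$ on $(t_{\inf},\infty)$.

The ratio $f(t)/t$ has a unique maximizer $\tau>t_{\inf}$. Let
$$\sigma=f(\tau)/\tau=f'(\tau)>f'(0).$$
The arrival rate is high if $\tau>1$ and low if $\tau<1$. We assume $\tau\ne1$.

For $s\in(0,\sigma]$, let $d(s)$ be the solution $t\ge\tau$ of $f'(t)=s$. The function $d$ is continuously differentiable, $d'<0$, and $d(0^+)=\infty$. We set $d(s)=\infty$ for $s\le0$. For $s\in(0,\sigma]$, define
$$B(s)=\max_{t\ge0}\,(f(t)-st),\qquad \Delta_s(t)=B(s)+st-f(t)\ge0 .$$
Then $B'=-d$, $B(\sigma)=0$ and $B(0^+)=\sup f$.

The concave envelope $\hat f$ of $f$ equals $\sigma t$ on $[0,\tau]$ and equals $f$ beyond $\tau$. Let
$$p=\hat f'(1),\qquad \bar V=\hat f(1)=B(p)+p,\qquad \Delta=\Delta_p .$$
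Since $B(p)<\bar V<\sup f$, there is a unique $\kappa\in(0,p)$ with
$$B(p-\kappa)=\bar V .$$
The *critical horizon* is $N^*=\kappa/c$.

## III. Problem setup

### A. The queue and the receding horizon policy

Let $n_\ell\ge1$ be the number of tasks present when stage $\ell$ begins. The operator chooses a duration $t_\ell\ge0$, during which $A_\ell\sim\text{Poisson}(t_\ell)$ tasks arrive. If the queue empties, the operator waits for an arrival at no cost. Thus
$$n_{\ell+1}=n_\ell-1+A_\ell+I_\ell,\qquad I_\ell=\mathbf 1\{n_\ell=1,\ A_\ell=0\}.$$
As in [1], the expected benefit of a stage is
$$r(n,t)=f(t)-cnt-ct^2/2.$$
Write $\langle X\rangle=\frac1L\sum_{\ell\le L}\mathbb E[X_\ell]$. The benefit of a policy is $V=\limsup_{L\to\infty}\langle r\rangle$, and $V^*$ is its supremum over all non-anticipating policies. We may assume $\mathbb E[t_\ell^2]<\infty$, since otherwise $V=-\infty$.

Fix $b\in[0,1]$. At queue length $n$, the receding horizon policy solves
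$$\underset{u\succeq0}{\text{maximize}}\ \sum_{\ell=1}^N r(m_\ell,u_\ell),\qquad m_1=n,\quad m_{\ell+1}=\max\{b,\ m_\ell-1+u_\ell\},\tag{1}$$
and allocates $t(n)=u_1$. Ties are broken by an arbitrary fixed rule. We denote the benefit of this policy by $V_N$.

We call $b$ the *floor*. The choice $b=0$ is problem (16) of [1], and the choice $b=1$ is used in [3]. Our results concern exact maximizers of (1), and not the particular search routine given as Algorithm 2 in [1].

Throughout, $C$ and $\gamma$ are positive constants that depend only on $f$ and $b$ and may change from line to line. The same holds for the constants in $O(\cdot)$ and in $\asymp$, which denotes equality up to constant factors. **All statements hold for $c$ below a positive threshold that depends only on $f$ and $b$, and they are uniform in $N$.**

### B. Sources of loss

Call a stationary policy *regular* if $t(\cdot)$ is bounded and $\limsup_n t(n)<1$. State $1$ is then reachable from every state. Foster's criterion, applied to $e^{\alpha n}$ with small $\alpha$, gives a unique stationary law with finite moments, and $V$ is the stationary mean of $r$. For regular policies, $\mathbb E$ denotes the stationary expectation and $\iota=\mathbb E[I]$.

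**Lemma 1 (Loss decomposition).** Every policy satisfies
$$\bar V-V\ge\liminf_{L\to\infty}\,\langle\Delta(t)+cn+(p-c)I\rangle\ge0. \tag{2}$$
Every regular policy satisfies, for each real $k$,
$$\bar V-V=\mathbb E[\Delta(t)]+c\,\mathbb E[n]+(p-c)\iota,\tag{3}$$
$$\iota=\mathbb E[1-t],\qquad \mathbb E[(n-k)(1-t)]=\tfrac12\mathbb E[t^2]-(k-1)\iota.\tag{4}$$

*Proof.* Given $(n,t)$, the mean increment of $n$ is $t-1+\mathbb E[I\mid n,t]$. The function $q(n)=n(n-1)/2$ has $q(0)=q(1)$, so its mean increment is $(n-1)(t-1)+t^2/2$. In stationarity both increments average to zero, which gives (4).

Let $h(n)=cq(n)-(p-c)n$. The same two formulas give
$$\mathbb E[r(n_\ell,t_\ell)+h(n_{\ell+1})-h(n_\ell)]=\bar V-\mathbb E[\Delta(t_\ell)+cn_\ell+(p-c)I_\ell].$$
This proves (3). It also proves (2), because $h$ is bounded below. ∎

The three terms in (3) are the losses due to inefficient durations, backlog and idleness.

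## IV. Finite horizon optimization

For a plan $u$ in (1), write $x_\ell=m_\ell-b$, $x=n-b$ and $S=\sum_\ell u_\ell$. The floor is *inactive* if $x_\ell+u_\ell\ge1$ for all $\ell<N$. The objective then equals
$$J(u)=\sum_{\ell=1}^N\big(f(u_\ell)-c(n-\ell+1)u_\ell\big)-\frac c2S^2 .$$
If these inequalities are strict and an optimal plan has only positive entries, then
$$f'(u_\ell)=\pi-c(\ell-1)\ \text{ for all }\ell,\qquad\text{where }\pi=c(n+S).\tag{5}$$
The second part of the next lemma is a local form of the exchange argument in [1, Lemma 6].

**Lemma 2 (Properties of optimal plans).** Let $u$ be optimal in (1).

i) Each $u_\ell\le C/\sqrt c$, and $u_1=0$ if $n\ge\sigma/c$. In particular, the receding horizon policy is regular.

ii) If $\ell<N$, $x_\ell\ge1$ and $u_\ell>0$, then $u_{\ell+1}\ge u_\ell$, $f'(u_{\ell+1})=f'(u_\ell)-c$, and $u_{\ell+1}>t_{\inf}$.

*Proof.* Replacing $u_\ell$ by zero raises no later queue length. Hence $r(m_\ell,u_\ell)\ge0$, which gives i).

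For ii), redistribute the sum $u_\ell+u_{\ell+1}$ between the two tasks. Since $x_\ell\ge1$, the subsequent stages are unaffected, and the objective is $f(u_\ell)+f(u_{\ell+1})-cu_\ell$ plus a constant. Swapping the entries shows that $u_{\ell+1}\ge u_\ell$, and differentiating gives the equation. The last claim follows because $f'$ increases on $[0,t_{\inf}]$. ∎

For $s\in(0,\sigma]$, define
$$Q_N(s)=\frac sc-\sum_{j=0}^{N-1}d(s-cj),\qquad R_N(s)=\max_{0\le k<N}\ \sum_{j=0}^{k-1}\big(1-d(s-cj)\big).$$
Consider the plan $u_\ell=d(s-c(\ell-1))$. It satisfies (5) exactly when $n=Q_N(s)$, and it leaves the floor inactive exactly when $x\ge R_N(s)$. The function $Q_N$ equals $-\infty$ for $s\le c(N-1)$. Above that value it increases continuously from $-\infty$, with slope at least $1/c$.

**Lemma 3 (First allocation).** Let $u$ be optimal in (1), and let $s\in(0,\sigma)$.

i) If $n\le Q_N(s)$ or $x<R_N(s)$, then $u_1=d(\pi)$ for some $\pi\in(0,s]$. If moreover $\pi<p$, then $n=Q_N(\pi)$.

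ii) If $u_1=d(s)$, then $n=Q_N(s)$ or $x<1+R_N(s)$.

*Proof.* To prove i), replace $f$ by $\hat f$ in (1). Let $v$ be any optimal plan of this relaxed problem, and let $x_\ell$ and $S$ refer to $v$.

We have $x_\ell+v_\ell\ge1$ for all $\ell\le N$. Otherwise a small increase of $v_\ell$ would change no later state and would raise the objective at rate at least $p-2c>0$. Thus $v$ maximizes the concave function obtained from $J$ by replacing $f$ with $\hat f$, subject to
$$v\succeq0,\qquad x+\sum_{\ell\le k}(v_\ell-1)\ge0\quad(k<N).$$
The Karush-Kuhn-Tucker conditions give prices $\pi_\ell>0$ such that $v_\ell$ maximizes $\hat f(t)-\pi_\ell t$ and
$$\pi_N=c(n-N+1+S),\qquad \pi_{\ell+1}\ge\pi_\ell-c,$$
with equality in the second relation unless $x_{\ell+1}=0$.

Suppose that $\pi_1>s$. Then $v_\ell\le d(s-c(\ell-1))$ for all $\ell$. The constraints give $x\ge R_N(s)$, and the inequality $\pi_N>s-c(N-1)$ gives $n>Q_N(s)$. This contradicts the hypothesis, so $\pi_1\le s$.

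We show by induction that all prices are below $\sigma$. Let $\pi_\ell<\sigma$. If $x_{\ell+1}>0$, the price decreases. If $x_{\ell+1}=0$, then $\tau<v_\ell\le1$, so $p<\sigma$. In that case $v_{\ell+1}\ge1$, so $\pi_{\ell+1}\le p$.

Therefore $v_\ell=d(\pi_\ell)>\tau$ and $f(v_\ell)=\hat f(v_\ell)$ for every $\ell$. The two problems have the same value, so $u$ is also optimal for the relaxed problem, and we may take $v=u$. Put $\pi=\pi_1$. If $\pi<p$, then inductively $u_\ell>1$, $x_{\ell+1}>0$ and $\pi_{\ell+1}=\pi-c\ell$. The formula for $\pi_N$ then reads $n=Q_N(\pi)$.

To prove ii), note that Lemma 2 gives $u_{\ell+1}=d(s-c\ell)$ as long as $x_1,\dots,x_\ell\ge1$. If $x_\ell\ge1$ for all $\ell\le N$, then (5) gives $n=Q_N(s)$. Otherwise let $k+1\le N$ be the first index with $x_{k+1}<1$. Then $x+\sum_{j<k}(d(s-cj)-1)<1$, so $x<1+R_N(s)$. ∎

We define the *target queue length* by
$$K=K_N=Q_N(p)\in[-\infty,\infty),\qquad K_0=p/c.$$
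It is nonincreasing in $N$. Let $\kappa_1=(\kappa+p)/2$ and $s_0=(\kappa_1+p)/2$.

**Lemma 4 (Target queue length).**

i) If $cN\le\kappa_1$, then $K_{N-1}-K_N\le C$, $Q_N'\le C/c$ on $[s_0,\sigma]$, and
$$cK=\bar V-B(p-cN)+O(c).\tag{6}$$
In particular, $K=\rho\,(N^*-N)+O(1)$ for some $\rho\in[1,C]$.

ii) If $cN\ge(\kappa+\kappa_1)/2$, then $K\le-\gamma/c$.

iii) If $n<K$, then $t(n)=d(s)>1$, where $Q_N(s)=n$ and $0<p-s\le c(K-n)$. Moreover,
$$t(n)^2\le C+(K-n)(t(n)-1).$$

*Proof.* In i), all arguments of $d$ lie in $[s_0-\kappa_1,\sigma]$, where $d$ and $d'$ are bounded. This gives the first two bounds. It also gives $cK=p-\int_{p-cN}^pd(s)\,ds+O(c)$, which is (6). The last claim follows from the mean value theorem, since $\bar V=B(p-cN^*)$ and $d\ge1$ on $(0,p]$. Statement ii) follows from i) and monotonicity in $N$.

For iii), choose $s<p$ with $Q_N(s)=n$. Lemma 3(i) gives $t(n)=d(s)$, and $Q_N'\ge1/c$ gives the bound on $p-s$. If $c(K-n)\le p/2$, then $t(n)\le d(p/2)$. Otherwise $K-n\ge2t(n)$ by Lemma 2(i), and we use $t^2\le1+2t(t-1)$. ∎

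Thus the policy builds up the queue whenever it is below $K$. A longer horizon lowers this target, which reaches zero at $N^*+O(1)$.

## V. Queue with high arrival rate

### A. Problem description

Assume $\tau>1$. Then $p=\bar V=\sigma$, and $\Delta(t)=\sigma t-f(t)$ vanishes only at $0$ and $\tau$. An efficient policy must drop some tasks, give about $\tau$ to the others, and rarely idle. Let $\theta$ be the positive solution of
$$\theta=\tau(1-e^{-\theta}).$$
We first bound what any policy can achieve.

**Lemma 5 (Cost of a short queue).** Every policy satisfies $\langle\Delta(t)+I\rangle\ge\gamma e^{-\theta\langle n\rangle}-o(1)$ as $L\to\infty$. Consequently,
$$\bar V-V^*\ge\frac c\theta\log\frac1c-Cc .$$

*Proof.* For $\alpha>0$, let $\psi_\alpha(t)=\exp(\alpha-t(1-e^{-\alpha}))-1$. Telescoping the bounded function $e^{-\alpha n}$ gives
$$\langle e^{-\alpha n}\psi_\alpha(t)\rangle=(1-e^{-\alpha})\langle I\rangle+o(1).\tag{7}$$
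Each $\psi_\alpha$ is bounded and decreasing, and $\psi_{\theta/2}(\tau)<\psi_\theta(\tau)=0<\psi_{2\theta}(\tau)$. Fix $\tau'\in(0,\tau)$ with $\psi_{\theta/2}(\tau')<0$. We claim that, for all $v\in(0,1]$ and $t\ge0$,
$$\gamma v\,\mathbf 1\{t<\tau'\}\le v\psi_\theta(t)+v^2\psi_{2\theta}(t)+C\Delta(t).$$
For $t\le\tau$, this follows from the signs of the terms. On a small interval $(\tau,\tau+\eta]$ we have $\psi_\theta\ge-C(t-\tau)$, $\psi_{2\theta}\ge\gamma$ and $\Delta\ge\gamma(t-\tau)^2$, so it follows by completing the square in $v$. Beyond that interval, $\Delta$ is bounded away from zero.

Take $v=e^{-\theta n}$ and apply (7) with $\alpha=\theta$ and $\alpha=2\theta$. We obtain
$$\langle e^{-\theta n}\mathbf 1\{t<\tau'\}\rangle\le C\langle\Delta(t)+I\rangle+o(1).$$
Next, Jensen's inequality and (7) with $\alpha=\theta/2$ give
$$e^{-\theta\langle n\rangle/2}\le\langle e^{-\theta n/2}\rangle\le C\langle e^{-\theta n/2}\mathbf 1\{t<\tau'\}\rangle+o(1).$$
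Squaring and applying the Cauchy-Schwarz inequality proves the first claim. The second follows from (2) by minimizing $cz+\gamma e^{-\theta z}$ over $z$. ∎

### B. Performance of the receding horizon policy

Lemma 4 describes the policy below the target. Above the target, the concave relaxation need not be exact, and we argue directly.

**Lemma 6 (Allocations above the target).** Let $n\ge K$.

i) If $n<b+1$, that is, if $n=1$ and $b>0$, then $t(n)\to\tau$ as $c\to0$, uniformly in $N$.

ii) If $n\ge b+1$, then $t(n)\le\tau$ and $\Delta(t(n))\le Cc$. There is a constant $C_0\ge1$ such that $t(n)=0$ if also $n\ge K+C_0$.

*Proof.* *Step 1.* Consider any sequence of optimal plans with $c\to0$, $n\ge K$ and $x<N$, in each of which $x<1$ or $u_1>0$. We show that $u_1\to\tau$, which proves i).

Since $K\le n<N+1$, Lemma 4 gives $N\ge\gamma/c$. Let $M=\lfloor c^{-1/5}\rfloor<N$, and define
$$y_\ell=x_\ell+u_\ell,\qquad Z=\sum_{\ell<M}(1-y_\ell)^+,\qquad T=Z+\sum_{\ell\le M}u_\ell .$$
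Then $y_M=x+T-M+1\ge0$, and Lemma 2(i) gives $T\le CM/\sqrt c$. We also have $T\ge\gamma M$. For $x\le M/2$ this follows from $y_M\ge0$. For $x>M/2$, Lemma 2(ii) gives $u_\ell>t_{\inf}$ for $2\le\ell\le M/2$.

Let $k=\min\{M,\lfloor T/\tau\rfloor\}$. Form a competing plan that gives $T/k\ge\tau$ to each of the first $k$ tasks, drops the next $M-k$, and then agrees with $u$. Its queue rises during the first $k$ stages. If $k<M$, its state $x_\ell$ then falls by one per stage to $x+T-M+1\ge0$ at stage $M$. Hence the floor does not act in its first $M-1$ transitions. The two plans have the same $y_M$, and so they coincide after stage $M$.

For either plan, the penalty in the first $M$ stages is $c$ times
$$b\sum_{\ell\le M}u_\ell+\frac{y_M^2-x^2}2+\sum_{\ell<M}H(y_\ell),\qquad H(y)=\frac{y^2-((y-1)^+)^2}{2}.$$
The function $H$ is $1$-Lipschitz on $\mathbb R_{\ge0}$, and in both plans $y_\ell-(x-\ell+1)\in[0,T]$. So the penalties differ by at most $cMT=O(c^{1/10})$.

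The competing plan collects the reward $kf(T/k)$ in these stages. This equals $M\hat f(T/M)$ if $T\ge\tau M$. Otherwise $T/k=\tau+O(1/M)$, and the reward is
$$\sigma T-k\Delta(T/k)=M\hat f(T/M)-O(1/M).$$
Let $s=\hat f'(T/M)$, so that $M\hat f(T/M)=MB(s)+sT$. The optimality of $u$ now gives
$$\sum_{\ell\le M}\Delta_s(u_\ell)+sZ\to0.\tag{8}$$

Suppose that $s\le\sigma-\eta$ along a subsequence, with $\eta\in(0,\sigma)$. For $t\le\tau$,
$$\Delta_s(t)\ge B(s)-(\sigma-s)\tau\ge\int_{\sigma-\eta}^\sigma(d(z)-\tau)\,dz>0 .$$
By (8), eventually $u_1,\dots,u_M>\tau$ and $x_M\ge1$. Lemma 2(ii) then shows that all entries exceed $\tau$. Equation (5) gives $n=Q_N(f'(u_1))<K$, a contradiction.

Hence $s\to\sigma$. By (8), $Z\to0$, and $u_1,u_2$ are bounded with all limit points in $\{0,\tau\}$. Suppose that $u_1\to0$ along a subsequence.

- If $x<1$, then $b>0$ and $Z\ge b-u_1$, which contradicts $Z\to0$.
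- If $x\ge1$, then Lemma 2(ii) gives $u_2>t_{\inf}$, so $u_2\to\tau$. It also gives $f'(u_2)\to f'(0)<\sigma$, which is a contradiction.

Therefore $u_1\to\tau$.

*Step 2.* We prove ii). Let $x\ge1$ and $u_1>0$. By Step 1, either $x\ge N$ or $u_1>1$. In both cases, Lemma 2(ii) shows that all $x_\ell\ge1$, that $u$ is nondecreasing, and that $u_\ell>t_{\inf}$ for $\ell\ge2$. Thus (5) holds. In both cases the floor also remains inactive when $u_1$ is replaced by zero. Comparing the two values of $J$ gives
$$f(u_1)\ge\pi u_1-cu_1^2/2.\tag{9}$$

If $u_1>\tau$, then (5) gives $n=Q_N(\pi)<K$. So $u_1\le\tau$, and (9) gives $\pi\le\sigma+c\tau/2$.

If $\pi<\sigma$, then $u_\ell\ge d(\sigma-c(\ell-1))$ for $\ell\ge2$. In that case $K$ is finite and
$$K\le n=\pi/c-S\le K+\tau-(\sigma-\pi)/c .$$
Thus $\sigma-\pi\le c\tau$ in every case, and (9) gives $\Delta(u_1)\le2c\tau^2$.

Finally, let $j=\lceil\tau\rceil$. Since $\pi\le\sigma+cj$, we have $u_\ell\ge d(\sigma-c(\ell-1-j))$ for $\ell>j$. Therefore
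$$n=\pi/c-S\le j+K_{(N-j)^+}.$$
By Lemma 4, this is impossible if $cN>\kappa_1$, and it implies $n<K+C_0$ otherwise. ∎

Define
$$\bar K=\max\{K,1\},\qquad N^\circ=\Big\lfloor N^*-\frac{\log(1/c)}{\theta\,d(\sigma-\kappa)}\Big\rfloor .$$

**Theorem 7 (High arrival rate).** Let $\tau>1$ and let $c$ be sufficiently small.

i) For every $N$,
$$\gamma e^{-\theta\bar K}-Cc\ \le\ \bar V-V_N-c\bar K\ \le\ Ce^{-\theta\bar K}+Cc .$$

ii) For $N\le N^\circ$, $V_N=B(\sigma-cN)+O(c)$. For every $N$, $V_N\le CcN$.

iii) $V^*-V_{N^\circ}\le Cc$. Conversely, any choice $N=N(c)$ with $V^*-V_N=O(c)$ satisfies $N=N^\circ+O(1)$.

iv) There is a constant $C_1$ such that the following holds for all $N\ge N^*+C_1$. If $b=0$, the policy drops every task and $V_N=0$. If $b>0$, then, uniformly over these $N$,
$$\lim_{c\to0}\frac{V_N}{V^*}=\frac{\tau}{\tau+e^{-\tau}} .$$

*Proof.* We begin with i). Let $D(n)=(n-\bar K)(1-t(n))$. Lemmas 4 and 6 give three ranges.

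- If $n<\bar K$, then $D\ge(\tau-1)(\bar K-n)$ and $t^2\le C+D$. With $t=d(s)$, we also have $\Delta(t)\le(\sigma-s)(t-\tau)\le cD$.
- If $\bar K\le n<\bar K+C_0$, then $t$ and $|D|$ are bounded. Also $\Delta(t)\le Cc$, except possibly when $n=\bar K=1$.
- If $n\ge\bar K+C_0$, then $t=0$ and $D=n-\bar K$.

Thus $D\ge-C$ and $t^2\le C+D$ everywhere. By (4), $\mathbb E[D]\le\frac12\mathbb E[t^2]$. It follows that $\mathbb E|D|\le C$, and hence
$$\mathbb E|n-\bar K|\le C,\qquad \mathbb E[\Delta(t)]\le Cc+Ce^{-\theta\bar K}.$$
The last term covers the exceptional case $\bar K=1$.

For $n<\bar K$ we have $\psi_\theta(t(n))<0$, so (7) gives $\iota\le Ce^{-\theta\bar K}$. In the other direction, Lemma 5 and $\mathbb E[n]\le\bar K+C$ give $\mathbb E[\Delta(t)]+\iota\ge\gamma e^{-\theta\bar K}$. Substituting these bounds in (3) proves i).

For $cN\le\kappa_1$, expanding (6) gives
$$K=d(\sigma-\kappa)(N^*-N)+O\big(1+c(N^*-N)^2\big).\tag{10}$$
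In particular, $K_{N^\circ}=\theta^{-1}\log(1/c)+O(1)$. For $N\le N^\circ$ we therefore have $e^{-\theta\bar K}=O(c)$, and the formula in ii) follows from i) and (6). For $N\le N^*$, the same two facts give $V_N\le B(\sigma-cN)+Cc\le CcN$. For $N>N^*$, we use $V_N\le\bar V\le CcN$.

By i), $\bar V-V_{N^\circ}=(c/\theta)\log(1/c)+O(c)$. Lemma 5 then gives the first claim of iii). For the converse, put $z=\bar K-\theta^{-1}\log(1/c)$. By i),
$$V^*-V_N\ge V_{N^\circ}-V_N\ge c\,(z+\gamma e^{-\theta z}-C).$$
A loss of $O(c)$ forces $z$ to be bounded. Lemma 4 then gives $N^*-N=O(\log(1/c))$, and (10) gives $N=N^\circ+O(1)$.

For iv), Lemma 4 lets us choose $C_1$ so that $K\le-C_0$. Then $t(n)=0$ for all $n\ge b+1$, which settles the case $b=0$. If $b>0$, tasks are processed only at $n=1$, and $t(1)\to\tau$. Since $\iota=\mathbb P(n=1)e^{-t(1)}$, the first identity in (4) gives
$$\mathbb P(n=1)=\frac1{t(1)+e^{-t(1)}} .$$
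Hence $V_N\to f(\tau)/(\tau+e^{-\tau})$. Also $V^*\to\sigma=f(\tau)/\tau$, because $V_{N^\circ}\le V^*\le\sigma$. ∎

The planner in (1) sees no randomness, so it has no reason to hold tasks in reserve. It keeps a backlog only because it ignores the penalties beyond stage $N$. At $N=N^\circ$, this backlog has the right size to protect the real queue against idleness. A longer horizon removes the protection.

## VI. Queue with low arrival rate

### A. Problem description

Assume $\tau<1$. Then $p=f'(1)<\sigma$, $d(p)=1$ and $\bar V=f(1)$. The function $\Delta$ is Lipschitz, with $\Delta(1)=\Delta'(1)=0$. An efficient policy gives nearly every task a duration close to $1$.

We need two facts about such policies. The first limits policies that never lengthen a task by much. The second uses a policy that lengthens tasks sharply near the empty queue, in the spirit of [12].

**Lemma 8 (Idleness and backlog).** Let a regular policy satisfy $t(n)\le1+\xi$ for all $n$, where $\xi\in[0,1]$. For each positive integer $M$ with $\xi M\le1/30$,
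$$30M\iota+\mathbb E[n]/M\ge1 .$$

*Proof.* Let $\varphi(n)=((M-n)^+)^2$. Then $\varphi(n_{\ell+1})=\varphi(n_\ell-1+A_\ell)-(2M-1)I_\ell$. For $n\le M$, convexity and a direct evaluation at $A=0$ give
$$\varphi(n-1+A)-\varphi(n)\ge2(M-n)(1-A)+\mathbf 1\{A=0\}.$$
The right side has mean at least $e^{-2}-2M\xi\ge1/15$. For $n>M$ the left side is nonnegative. Stationarity therefore gives $\mathbb P(n\le M)\le30M\iota$, and Markov's inequality completes the proof. ∎

**Lemma 9 (A comparison policy).** $\bar V-V^*\le Cc^{2/3}$.

*Proof.* Let $\delta=c^{1/3}$ and $z=n+3$, and use the regular policy $t=1-\delta+4/z\in[0,2]$. We have $\log(1+v)\ge v-v^2$ for $v\ge-1/2$. Hence the mean increment of $\log z$ is at least
$$\frac{t-1}z-\frac{t+(t-1)^2}{z^2}\ge\frac1{z^2}-\frac\delta z .$$
Stationarity and the Cauchy-Schwarz inequality give $\mathbb E[z^{-2}]\le\delta^2$. It follows that $\iota\le\mathbb P(n=1)\le16\delta^2$ and $\mathbb E[\Delta(t)]\le C\,\mathbb E[(t-1)^2]\le C\delta^2$. Identity (4) with $k=1$ gives $\delta\,\mathbb E[n-1]\le6$. Now apply (3). ∎

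### B. Performance of the receding horizon policy

For the receding horizon policy, write $w(n)=1-t(n)$.

**Lemma 10 (Drift of the queue).**

i) If $n<K$, then $-w(n)\ge\gamma\min\{c(K-n),1\}$.

ii) If $n\ge K$, then $0\le w(n)\le Cc(n-K)$.

iii) If $n\ge\max\{K,3\}$, then $w(n)\ge\gamma\min\{c(n-K),\sqrt{cn},1\}$.

iv) If $K\le1$, then $w(n)\le C\sqrt{cn}$ for all $n$.

*Proof.* On $[s_0,\sigma]$, the quantities $1-d(s)$ and $s-p$ have the same sign and are comparable. For $s\le p$ we have $R_N(s)=0$. For $p<s<\sigma$, we claim that
$$R_N(s)\le C\Big(\frac{(s-p)^2}c+s-p\Big),\qquad\text{and}\qquad R_N(s)\ge\gamma\frac{(s-p)^2}c\ \text{ if }K\le1.\tag{11}$$
The upper bound holds because at most $(s-p)/c+1$ terms in the definition of $R_N$ are positive, and each is at most $C(s-p)$. For the lower bound, $K\le1$ implies $N\ge N^*/2$ by Lemma 4. Take $k=\min\{N-1,\lceil(s-p)/(2c)\rceil\}$ in the definition of $R_N$. Then $k\ge\gamma(s-p)/c$, and each term is at least $\gamma(s-p)$.

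In i), we have $t(n)=d(s)$ with $Q_N(s)=n$. The slope bound in Lemma 4(i) gives $p-s\ge\gamma\min\{c(K-n),1\}$, which proves the claim.

For ii), suppose first that $t(n)=d(s)$ with $s<p$. Then $n>Q_N(s)$ and $R_N(s)=0$, so Lemma 3(ii) forces $x<1$. Hence $n=1\ge K$, and (11) gives $x<R_N((p+\sigma)/2)$. Lemma 3(i) now gives $n=Q_N(s)$, a contradiction. Thus $w(n)\ge0$.

Next put $s=p+c(n-K)$. If $s<\sigma$, then $Q_N(s)\ge n$, and Lemma 3(i) gives $w(n)\le1-d(s)\le Cc(n-K)$. If $s\ge\sigma$, the bound follows from $w\le1$.

Statement iv) follows in the same way, with $s=p+C\sqrt{cn}$ and $C$ so large that (11) gives $R_N(s)>x$.

Statement iii) is clear if $t(n)\le\tau$. Otherwise $t(n)=d(s)$ with $s\in[p,\sigma)$, and Lemma 3(ii) leaves three cases.

- If $x<1+R_N(s)$, then $R_N(s)>n/3$, and (11) gives $s-p\ge\gamma\min\{\sqrt{cn},1\}$.
- If $n=Q_N(s)$ and $cN\le\kappa_1$, then the slope bound gives $s-p\ge\gamma c(n-K)$.
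- If $n=Q_N(s)$ and $cN>\kappa_1$, let $N_1=\lfloor\kappa_1/c\rfloor$. Then $Q_{N_1}(s)\ge n>0$ and $Q_{N_1}(p)\le-\gamma/c$, so the slope bound for $N_1$ gives $s-p\ge\gamma$. ∎

**Theorem 11 (Low arrival rate).** Let $\tau<1$ and let $c$ be sufficiently small. For every $N$,
$$V^*-V_N\ \asymp\ \sqrt c+c\,(N^*-N)^++\min\{c\,(N-N^*)^+,\ c^{1/3}\}.\tag{12}$$
Moreover, $V_N=B(p-cN)+O(\sqrt c)$ for $N\le N^*$.

*Proof.* By Lemmas 1 and 9, $0\le\bar V-V^*=o(\sqrt c)$. It therefore suffices to prove (12) for $\bar V-V_N$.

*Case $K\ge1$.* Let $D(n)=(n-K)w(n)$. Lemmas 4 and 10 give $D\ge0$ and $t^2\le C+D$. By (4), $\mathbb E[D]\le\frac12\mathbb E[t^2]$, so $\mathbb E[D]\le C$.

For $n\ge K$ we have $\sqrt{cn}\ge\min\{c(n-K),1\}$. Thus Lemma 10 gives
$$D(n)\ge\gamma\min\{c(n-K)^2,\ |n-K|\},$$
except when $K\le n\le2$, in which case $|n-K|\le1$. It follows that $|n-K|\le(1+CD(n))/\sqrt c$ for all $n$. Hence $\mathbb E|n-K|\le C/\sqrt c$.

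Lemma 10(ii) now gives $\mathbb E[w^+]\le C\sqrt c$. Since $\mathbb E[w]=\iota\ge0$, both $\iota$ and $\mathbb E|w|$ are $O(\sqrt c)$. So is $\mathbb E[\Delta(t)]$, because $\Delta(t)\le C|w|$. By (3),
$$\bar V-V_N=cK+O(\sqrt c).\tag{13}$$

Choose a constant $C_2$ so large that (13) is comparable to $cK$ whenever $K\ge C_2/\sqrt c$. If $K<C_2/\sqrt c$, then $t(n)\le d(p-cK)\le1+C\sqrt c$ for all $n$. Lemma 8 with $M=\lfloor\gamma/\sqrt c\rfloor$ then gives $\iota+c\,\mathbb E[n]\ge\gamma\sqrt c$. In both situations,
$$\bar V-V_N\asymp cK+\sqrt c .$$
By Lemma 4, this is (12).

*Case $K<1$.* Define
$$a=\min\{1,\ c(1-K)\},\qquad \omega(z)=\min\{a+cz,\ \sqrt{cz},\ 1\},\qquad \nu=\min\{a+\sqrt c,\ c^{1/3}\}.$$
Lemma 10 gives $0\le w(n)\le C\omega(n)$ for all $n$, and $w(n)\ge\gamma\omega(n)$ for $n\ge3$. Identity (4) with $k=0$ gives $\mathbb E[nw]\le3/2$. Hence $\mathbb E[n\,\omega(n)]\le C$.

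We claim that $\nu/4\le\omega(1/\nu)\le\nu$. For the lower bound, note that $\sqrt{c/\nu}\ge\nu$, and that either $a\ge\nu/2$ or $c/\nu\ge\nu/4$. For the upper bound, if $\nu=c^{1/3}$ then $\sqrt{c/\nu}=\nu$. Otherwise $a+c/\nu\le a+\sqrt c=\nu$.

The function $\omega$ is nondecreasing. Considering $n\le1/\nu$ and $n>1/\nu$ separately, we obtain
$$\omega(n)\le\nu\,(1+n\,\omega(n)),\qquad n\le(1+4n\,\omega(n))/\nu .$$
Therefore $\iota=\mathbb E[w]\le C\nu$, $\mathbb E[\Delta(t)]\le C\nu$ and $\mathbb E[n]\le C/\nu$. Since $c/\nu\le\nu$, identity (3) gives $\bar V-V_N\le C\nu$.

Conversely, Lemma 8 with $\xi=0$ and $M=\lceil2\,\mathbb E[n]\rceil$ gives $\iota\ge\gamma\nu$. Thus $\bar V-V_N\asymp\nu$. By Lemma 4, this is again (12).

Finally, let $N\le N^*$. If $K\ge1$, the formula for $V_N$ follows from (6) and (13). If $K<1$, then $N^*-N=O(1)$, and both $V_N$ and $B(p-cN)$ equal $\bar V+O(\sqrt c)$. ∎

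**Remark 12 (The role of concavity).** Suppose instead that $f''<0$ on all of $[0,\infty)$. The arguments of Sections IV and VI apply with $\tau=t_{\inf}=0$ and $\sigma=f'(0)$, so Theorem 11 then holds at every arrival rate. The constant loss in Theorem 7(iv) is thus caused by the convex part of the sigmoid. □

## VII. Numerical examples

We evaluate the formulas for the performance function $f(t)=1/(1+e^{5-t})$ used in [1], in its original units. The gain per unit time, $(f(t)-f(0))/t$, is largest at $t\approx6.76$. The arrival rate is therefore high when $\lambda>0.148$. The percentages below are limits as $c\to0$, computed from the theorems and not by simulation.

**Example 13.** Let $\lambda=0.16$ and $b=1$. Then $\tau\approx1.08$ and $N^*\approx0.104/c$. Every fixed horizon earns a vanishing fraction of the optimal benefit. The horizon $N^\circ$ earns all of it in the limit. Horizons beyond $N^*+O(1)$ earn about $76\%$. As $\lambda$ decreases to the boundary value, this last fraction tends to $e/(e+1)\approx73\%$. □

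**Example 14.** Let $\lambda=0.5$, as in [1]. Then $\tau\approx3.38$ and $N^*\approx0.036/c$. Long horizons earn about $99\%$ of the optimal benefit with the floor $b=1$, and nothing with the floor $b=0$. □

**Example 15.** Let $\lambda=0.1$. Then $\tau\approx0.68$ and $N^*\approx0.0062/c$. Every fixed horizon earns about $93\%$ of the optimal benefit. The smallest possible order of loss, $\sqrt c$, is attained exactly when $N=N^*+O(c^{-1/2})$. □

## VIII. Conclusions

For small penalty rates, we determined how much the choice of horizon can improve the receding horizon policy of [1]. The horizon sets a target queue length, which falls to zero at $N^*=\kappa/c$. Shorter horizons pay for backlog, and longer ones pay for idleness. At high arrival rates, no policy improves on the best horizon by more than $O(c)$, but that horizon must be located to within a bounded number of stages. At low arrival rates, every horizon falls short of the optimum by at least order $\sqrt c$.

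We have not treated the boundary case $\tau=1$, and we have not made the threshold on $c$ explicit. It also remains open whether a critical horizon exists for heterogeneous tasks.
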